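\documentclass{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,esint}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A_\sigma}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title[Wasserstein stability and uniform rectifiability]{Bi-Lipschitz Wasserstein Stability of the $k$-Plane Transform on Singular Measures and Uniform Rectifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{44A12, 49Q22, 28A75, 46E35}
\keywords{$k$-plane transform, stability estimates, Wasserstein distance, uniform rectifiability}

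\begin{document}

\begin{abstract}
Terzioglu and Murray showed that, for densities bounded above and below on a Lipschitz domain, the $2$-Wasserstein distance is equivalent to the $H^{k/2-1}$ norm of the $k$-plane data. We ask which reference measures can replace Lebesgue measure on a domain, and which Sobolev orders $t$ can replace $k/2-1$.

We first prove a rigidity theorem. If the equivalence holds for a compactly supported measure without atoms, then $n=d-k+2+2t$ is an integer between $1$ and $d$, and the measure is Ahlfors $n$-regular and uniformly rectifiable. Thus exactly $d$ orders occur, and no fractal of non-integer dimension is admissible.

We then show, in every dimension and codimension, that a connectivity condition and a condition on Jones' $\beta$-numbers together imply the equivalence, and that each is necessary in the presence of the other. Both are necessary when $n\in\{1,2,d\}$. This gives a complete classification of the admissible measures in $\R^2$ and $\R^3$.
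\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Let $1\le k\le d-1$. The $k$-plane transform records the integrals of an object in $\R^d$ over affine $k$-planes, and includes the X-ray transform ($k=1$) and the Radon transform ($k=d-1$). For a finite measure $\mu$ and a subspace $\alpha$ in the Grassmannian $G_{k,d}$, let $P_\alpha\mu$ be the image of $\mu$ under the orthogonal projection onto $\alpha^\perp$. The data $P\mu=(P_\alpha\mu)_\alpha$ live on the affine Grassmannian $\mathcal G_{k,d}$ and are usually measured in the norms
\[
\|P\mu\|_{H^t(\mathcal G_{k,d})}^2=\int_{G_{k,d}}\int_{\alpha^\perp}|\widehat{P_\alpha\mu}(\xi)|^2(1+|\xi|^2)^t\,d\xi\,d\alpha,\qquad t\in\R.
\]
Terzioglu and Murray \cite{TM} compared $k$-plane data with the Wasserstein distance $W_2$. Their estimates for general measures are of H\"older type, but for bounded densities they obtained the following.

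\begin{thm}[\cite{TM}, Theorem 6.2]\label{t:TM}
Let $\Omega\subset\R^d$ be a bounded connected Lipschitz domain. For probability measures $\mu,\nu$ on $\Omega$ whose densities lie between two fixed positive constants,
\[
\|P\mu-P\nu\|_{H^{k/2-1}(\mathcal G_{k,d})}\simeq W_2(\mu,\nu).
\]
\end{thm}

So a quadratic misfit on the data is a faithful substitute for $W_2$ on solid objects. One reason to work with measures, however, is to allow membranes, filaments and fractal deposits. Let $\sigma$ be a compactly supported probability measure on $\R^d$ without atoms, fix $\lambda>1$, and let $\cA$ be the set of probability measures $f\sigma$ with $\lambda^{-1}\le f\le\lambda$. We ask for which pairs $(\sigma,t)$ the two estimates
\begin{align}
\|P\mu-P\nu\|_{H^t(\mathcal G_{k,d})}&\le C\,W_2(\mu,\nu),\tag{U}\label{U}\\
W_2(\mu,\nu)&\le C\,\|P\mu-P\nu\|_{H^t(\mathcal G_{k,d})}\tag{L}\label{L}
\end{align}
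hold for all $\mu,\nu\in\cA$. Such a pair is called \emph{admissible}.

We have not found this question in the literature. Theorem \ref{t:TM} rests on Peyre's comparison of $W_2$ with $\dot H^{-1}$ \cite{Pe}. Divol \cite{Di} uses a version with intrinsic Sobolev norms on manifolds of positive reach, and Park and Slep\v cev \cite{PS} treat the sliced distance. Without density bounds, the comparisons of $W_2$ with sliced and kernel distances are of H\"older type; see \cite{LM,Zi}.

On the geometric side, Haj\l asz, Koskela and Tuominen \cite{HKT} showed that Sobolev extension domains satisfy a measure density condition. Jonsson and Wallin \cite{JW} described Sobolev traces on Ahlfors regular sets. An example of David \cite[Proposition 3.2]{JK} shows that the trace of an $H^{3/2}$ function on a $C^1$ curve need not belong to $H^1$. We rely on the theory of uniform rectifiability of David and Semmes \cite{DS1,DS2}, on Tolsa's $\alpha$-numbers \cite{To}, and on the square function estimate of Azzam, Mourgoglou and Villa \cite{AMV}.

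We write $A\lesssim B$ for $A\le CB$, and $A\simeq B$ if also $B\lesssim A$. Constants may depend on $\sigma,\lambda,d,k,t$. Throughout,
\[
s=\frac k2-t,\qquad n=d+2-2s=d-k+2+2t.
\]
The results are the following.
\begin{enumerate}
\item Admissibility is rigid. By Theorem \ref{t:rigid}, it forces
\[
n\in\{1,\dots,d\},\qquad \sigma(B(x,r))\simeq r^n\quad(x\in\operatorname{supp}\sigma,\ r\le1),
\]
and the support of $\sigma$ is connected and uniformly rectifiable. Nothing is assumed here about the dimension or the geometry of $\sigma$.

\item For regular measures of any integer dimension, we consider a connectivity condition \eqref{H} and a condition \eqref{J} on the $\beta$-numbers of the support. By Theorem \ref{t:criterion}, any two of the properties \eqref{H}, \eqref{J} and admissibility imply the third. For $n\in\{1,2,d\}$, admissibility is equivalent to \eqref{H} and \eqref{J} together. This answers the question completely when $d\le3$ (Corollary \ref{c:low}).

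\item The stability estimate \eqref{L} holds on every compact connected Lipschitz submanifold of codimension $j$, with $t=(k-j)/2-1$. The estimate \eqref{U} holds on smooth submanifolds, but can fail on $C^1$ submanifolds (Corollary \ref{c:manifold}).
\end{enumerate}

Section 2 linearizes the problem and collects the tools. Section 3 proves the rigidity theorem. Section 4 compares intrinsic and ambient Sobolev norms, Section 5 derives the criterion, and Section 6 treats submanifolds. Two technical lemmas are proved in the Appendix.

\section{Reference measures and their basic properties}
Let $E=\operatorname{supp}\sigma$. Dilations preserve \eqref{U} and \eqref{L}, so we assume $\operatorname{diam}E=1/2$. We write $\|\cdot\|_p$ for the norm of $L^p(\sigma)$, $L_0^\infty$ for the bounded functions with zero $\sigma$-mean, and $H^s$ for $H^s(\R^d)$. Averages $\fint$ and the maximal operator $M$ refer to $\sigma$.

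For a signed measure $\eta$ on $E$, the Fourier--slice theorem gives
\begin{equation}\label{e:slice}
\|P\eta\|^2_{H^t(\mathcal G_{k,d})}=c_{d,k}\int_{\R^d}|\widehat\eta(\xi)|^2(1+|\xi|^2)^t|\xi|^{-k}\,d\xi\simeq\|\eta\|_{H^{-s}}^2 .
\end{equation}
The last step uses $k<d$ and $\sup_{|\xi|\le1}|\widehat\eta(\xi)|\lesssim\|\eta\|_{H^{-s}}$; see \cite[Theorem 4.1]{Te}.

\begin{defn}
For a Lipschitz function $u$ on $E$, let $\Lip u(x)=\limsup_{E\ni y\to x}|u(y)-u(x)|/|y-x|$. The Haj\l asz seminorm $[u]$ is the infimum of $\|G\|_2$ over Borel functions $G:E\to[0,\infty]$ with
\[
|u(x)-u(y)|\le|x-y|\,(G(x)+G(y)),\qquad x\ne y .
\]
The \emph{connectivity condition} is
\begin{equation}\tag{H}\label{H}
[u]\lesssim\|\Lip u\|_2\qquad\text{for all Lipschitz }u .
\end{equation}
For $h\in L_0^\infty$ we set $\|h\|_*=\sup\{\int uh\,d\sigma:\|\Lip u\|_2\le1\}$.
\end{defn}

Suppose that $\sigma$ is doubling and satisfies, for some $K$ and all balls $B$ of radius $r$ centered on $E$, the Poincar\'e inequality
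\begin{equation}\label{e:PI}
\fint_B\Big|u-\fint_Bu\Big|\lesssim r\Big(\fint_{KB}(\Lip u)^2\Big)^{1/2}.
\end{equation}
Then \eqref{H} holds. Indeed, the exponent $2$ in \eqref{e:PI} improves to some $q<2$ by Keith and Zhong \cite{KZ}, and one may take $G=C\,M((\Lip u)^q)^{1/q}$ by \cite[Theorem 3.2]{HK}.

The next proposition is the standard linearization of $W_2$ (compare \cite{Pe}), in a form valid for singular $\sigma$.

\begin{prop}\label{p:lin}
Let $h\in L_0^\infty$.
\begin{enumerate}
\item[(i)] If $\mu,\nu\in\cA$ and $\nu-\mu=h\sigma$, then $|\int uh\,d\sigma|\le2\sqrt\lambda\,[u]\,W_2(\mu,\nu)$ for Lipschitz $u$, and $W_2(\mu,\nu)\le\sqrt\lambda\,\|h\|_*$.
\item[(ii)] The estimate \eqref{L} is equivalent to $\|h\|_*\lesssim\|h\sigma\|_{H^{-s}}$ for all $h$.
\item[(iii)] The estimate \eqref{U} implies $\|h\sigma\|_{H^{-s}}\lesssim\|h\|_*$. It also implies
\begin{equation}\label{e:local}
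\|h\sigma\|_{H^{-s}}^2\lesssim r^2\|h\|_1
\end{equation}
whenever $|h|\le1$ and $h$ is carried by disjoint sets of diameter at most $r$, with zero mean on each.
\end{enumerate}
\end{prop}

\begin{proof}
(i) For the first bound, integrate the Haj\l asz inequality against an optimal coupling. For the second, the Riesz theorem gives a field $F$ with $\|F\|_2\le\|h\|_*$ and $\int Uh\,d\sigma=\int\nabla U\cdot F\,d\sigma$ for smooth $U$. The curve $f_\tau\sigma=(1-\tau)\mu+\tau\nu$ solves the continuity equation with velocity $F/f_\tau$. Its length is at most $\sqrt\lambda\|F\|_2$ by \cite[Theorem 8.3.1]{AGS}.

(ii) One direction follows from (i) and \eqref{e:slice}. For the other, let $u$ be Lipschitz and let $L_\delta(x)$ be the supremum of its difference quotients at $x$ over distances less than $\delta$. Then $|u(y)-u(x)|\le L_\delta(x)|y-x|+C_{u,\delta}|y-x|^2$. With $W=W_2(\sigma,(1+\varepsilon h)\sigma)$, this gives $\varepsilon\int uh\,d\sigma\le\|L_\delta\|_2W+C_{u,\delta}W^2$. By \eqref{L}, $W\lesssim\varepsilon\|h\sigma\|_{H^{-s}}$. Let $\varepsilon\to0$ and then $\delta\to0$.

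(iii) Apply \eqref{U} to $\sigma$ and $(1+\varepsilon h)\sigma$. The first claim follows from (i). For the second, take $\varepsilon=1-\lambda^{-1}$ and move mass only within each set.
\end{proof}

\begin{defn}
The measure $\sigma$ is \emph{$n$-regular} if $\sigma(B(x,r))\simeq r^n$ for $x\in E$ and $0<r\le1$. If $n$ is an integer, it is \emph{uniformly rectifiable} if, in addition, each such ball meets some $C$-Lipschitz image of a ball of radius $r$ in $\R^n$ in a set of measure at least $cr^n$.
\end{defn}

For the rest of this section $\sigma$ is $n$-regular, with $0<n\le d$. We fix Christ--David cubes \cite{Ch}. These are successively finer partitions $\cD_j$ of $E$, with $\cD_0=\{E\}$, such that each $Q\in\cD_j$ has a center $x_Q\in Q$ with
\[
E\cap B(x_Q,c\ell_Q)\subset Q\subset B(x_Q,\ell_Q),\qquad\ell_Q=2^{-j}.
\]
Cubes of different generations count as distinct, and $R\subseteq Q$ means that $R$ is $Q$ or one of its descendants. Put $B_Q=B(x_Q,10\ell_Q)$, and let $\eta_Q$ be the multiple of $(\ell_Q-|x-x_Q|)_+$ with $\int\eta_Q\,d\sigma=\ell_Q^n$. For a sequence $a=(a_Q)$ put $\|a\|^2=\sum a_Q^2\sigma(Q)$.

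A sequence $w_Q\ge0$ is \emph{Carleson} with constant $A$ if $\sum_{R\subseteq Q}w_R\le A\sigma(Q)$ for all $Q$. Carleson's lemma then gives $\sum_Qw_Q\inf_QF\le A\int F\,d\sigma$ for $F\ge0$. A \emph{bump} for $Q$ is a function $\psi\in C^{d+2}(\R^d)$ that vanishes outside $B_Q$ and satisfies $|\nabla^l\psi|\le\ell_Q^{1-l}$ for $0\le l\le d+2$.

\begin{lemma}\label{l:nondeg}
If $L'$ is an affine subspace of dimension less than $n$, then $\fint_Q\dist(\cdot,L')\gtrsim\ell_Q$. If $n$ is an integer, $L$ is an $n$-plane, $\Pi$ is the orthogonal projection onto its direction, and $A$ is affine, then
\begin{equation}\label{e:slope}
|\Pi\nabla A|\lesssim\ell_Q^{-1}\fint_Q\big(|A|+|\nabla A|\dist(\cdot,L)\big).
\end{equation}
\end{lemma}

\begin{proof}
The part of $Q$ within $\delta\ell_Q$ of $L'$ is covered by $C\delta^{-\dim L'}$ balls of radius $2\delta\ell_Q$. For small $\delta$ its measure is at most $\sigma(Q)/2$, which proves the first claim. If $\Pi\nabla A\ne0$, apply it to $L'=L\cap\{A=0\}$ and use $|\Pi\nabla A|\dist(\cdot,L')\le|A|+2|\nabla A|\dist(\cdot,L)$.
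\end{proof}

The following two lemmas are of a standard Littlewood--Paley type. They are proved in the Appendix.

\begin{lemma}\label{l:sob}
\begin{enumerate}
\item[(i)] For bumps $\psi_Q$ and finitely supported $a$, we have $\|\sum a_Q\psi_Q\|_{H^s}\lesssim\|a\|$.
\item[(ii)] For $U\in C_c^\infty(\R^d)$ there are affine functions $T_Q$ and numbers $a_Q\ge0$ with
\[
\|a\|\lesssim\|U\|_{H^s},\qquad\fint_{B_Q}|U-T_Q|\le\ell_Qa_Q,\qquad|\nabla T_Q|\le\sum_{R\supseteq Q}a_R .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:orth}
Let $\theta_Q$ vanish outside $B_Q$ and satisfy $|\theta_Q|+\ell_Q|\nabla\theta_Q|\lesssim1$. Suppose that $|\int\theta_Q\,d\sigma|\le\varepsilon_Q\sigma(Q)$, where $\varepsilon_Q^2\sigma(Q)$ is Carleson. Then
\[
\Big\|\sup_J\Big|\sum_{\ell_Q\ge2^{-J}}a_Q\theta_Q\Big|\Big\|_2\lesssim\|a\| .
\]
\end{lemma}

\section{Rigidity of the Sobolev order and uniform rectifiability}
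We first show that admissibility determines the measure of every ball. We then show that, for a regular measure, \eqref{U} alone forces an integer dimension and uniform rectifiability.

\begin{lemma}\label{l:charge}
Let $0<n\le d$ and $\kappa=\min\{1,1/n\}$. If $n>1$, assume that $\sigma(B(x,r))\lesssim r^n$ for all balls. If $h\in L_0^\infty$ and $|h|\le\mathbf 1_A$, where $A$ lies in a closed ball of radius $r\le1$, then
\[
\|h\sigma\|_{H^{-s}}^2\lesssim\sigma(A)^{1+\kappa}r^{2-n\kappa}.
\]
\end{lemma}

\begin{proof}
Writing $|\xi|^{-2s}$ as a superposition of Gaussians gives
\[
\|h\sigma\|_{H^{-s}}^2\lesssim\int_0^\infty\rho^{2-n}I(\rho)\frac{d\rho}\rho,\qquad I(\rho)=\iint e^{-|x-y|^2/\rho^2}h(x)h(y)\,d\sigma(x)\,d\sigma(y).
\]
Let $m=\sigma(A)$. We have $I\le m^2$, and also $I\lesssim m\rho^n$ if $n>1$. In both cases $I\lesssim m^{1+\kappa}\rho^{n(1-\kappa)}$, which we use for $\rho\le r$. For $\rho>r$, the zero mean gives $I\lesssim m^2r^2/\rho^2$. The integral is therefore $O(m^{1+\kappa}r^{2-n\kappa}+m^2r^{2-n})$. The first term dominates, because either $\kappa=1$ or $m\lesssim r^n$.
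\end{proof}

\begin{prop}\label{p:regular}
If $(\sigma,t)$ is admissible, then $E$ is connected, $1\le n\le d$, and $\sigma$ is $n$-regular.
\end{prop}

\begin{proof}
If $u$ is the indicator of a nonempty proper open and closed subset of $E$, then $\Lip u=0$, so $h=u-\int u\,d\sigma$ has $\|h\|_*=\infty$. This contradicts Proposition \ref{p:lin}(ii) and \eqref{e:local}. Hence $E$ is connected.

\emph{Upper bound.} Suppose that $s\ge0$ and $n>0$, and put $\Theta(r)=\sup_x\sigma(B(x,r))$. Given a ball $B$ of radius $r\le1$, choose $y$ so that $A=B\cap B(y,r/8)$ has $\sigma(A)\gtrsim\sigma(B)$. Let $A'=B\setminus B(y,r/2)$ and $m=\min\{\sigma(A),\sigma(A')\}\simeq\sigma(A')$. If $m>0$, put
\[
h=m\big(\mathbf 1_A/\sigma(A)-\mathbf 1_{A'}/\sigma(A')\big).
\]
Take a cutoff $U$ equal to $1$ on $B(y,r/8)$ and supported in $B(y,r/2)$, with $\|U\|_{H^s}\lesssim r^{d/2-s}$. By \eqref{e:local}, $m=\int Uh\,d\sigma\lesssim r^{n/2}m^{1/2}$. Hence $\Theta(r)\le\Theta(r/2)+Cr^n$. Since $\sigma$ has no atoms, $\Theta(0+)=0$, and so $\Theta(r)\lesssim r^n$.

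The estimate \eqref{U} persists when $s$ is increased. If $s<1$, we would therefore obtain such a bound with an exponent larger than $d$, which is impossible. Thus $n\le d$.

\emph{Lower bound.} We adapt the halving argument of \cite{HKT}. Suppose that $n>0$, and fix $x\in E$. There are nested sets $E=A_0\supset A_1\supset\cdots$ and radii $1\ge r_i\downarrow0$ with
\[
\sigma(A_i)=2^{-i},\qquad E\cap B(x,r_i)\subset A_i\subset\overline B(x,r_i).
\]
Let $h=\mathbf 1_{A_{i+2}}-\frac12\mathbf 1_{A_i\setminus A_{i+1}}$. If $r_{i+2}<r_{i+1}$, let $u$ be the radial function that falls linearly from $1$ at radius $r_{i+2}$ to $0$ at radius $(r_{i+1}+r_{i+2})/2$. Then $\int uh\,d\sigma=2^{-i-2}$ and $\|\Lip u\|_2\lesssim2^{-i/2}/(r_{i+1}-r_{i+2})$. With $\tau=n\kappa/2\in(0,1/2]$, Proposition \ref{p:lin}(ii) and Lemma \ref{l:charge} give
\[
r_{i+1}-r_{i+2}\lesssim2^{-i\tau/n}r_i^{1-\tau}.
\]
Summing over all indices from $i$ on yields $r_{i+1}\lesssim2^{-i\tau/n}r_i^{1-\tau}$. The numbers $y_i=2^{i/n}r_i$ thus satisfy $y_{i+1}\le Cy_i^{1-\tau}$, and are bounded uniformly in $i$ and $x$. Hence $\sigma(B(x,r))\gtrsim r^n$.

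The estimate \eqref{L} persists when $s$ is decreased. If $n<1$, we would therefore obtain such a bound with an exponent in $(0,1)$. This is impossible, because the connected set $E$ contains the centers of $\gtrsim1/r$ disjoint balls of radius $r$. Thus $n\ge1$.
\end{proof}

We will use the following theorem of David and Semmes on bilateral approximation by unions of planes \cite[Part II, Chapter 3]{DS2}. Let $\sigma$ be $n$-regular, with $n<d$ an integer. Call a cube $R$ \emph{$\varepsilon$-good} if there is a union $A$ of $n$-planes such that every point of $E\cap\frac12B_R$ is within $\varepsilon\ell_R$ of $A$, and every point of $A\cap\frac12B_R$ is within $\varepsilon\ell_R$ of $E$. If for every $\varepsilon>0$ the measures of the remaining cubes form a Carleson sequence, then $\sigma$ is uniformly rectifiable. For $n=d$, regularity already implies uniform rectifiability.

\begin{prop}\label{p:UR}
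Let $\sigma$ be $n$-regular, $0<n\le d$. If \eqref{U} holds, then $n$ is an integer and $\sigma$ is uniformly rectifiable.
\end{prop}

\begin{proof}
Let $N=\lceil n\rceil$. The idea is that moving mass along very short chords displaces it in at least $N$ directions, and that \eqref{U} forces $\sigma$ to be almost invariant in these directions.

Choose $\varphi_1,\varphi_2,\ldots\in C_c^\infty(B(0,10))$, with derivatives of orders $0,\dots,d+2$ bounded by $1$, whose span is $C^1$-dense in $C_c^\infty(B(0,10))$. For a cube $R$ set $\varphi_{i,R}(x)=\ell_R\varphi_i((x-x_R)/\ell_R)$ and
\[
v_{i,R}=\ell_R^{-n}\int\nabla\varphi_{i,R}\,d\sigma,\qquad K_R=\sum_i2^{-i}v_{i,R}\otimes v_{i,R},\qquad\psi_R=\sum_i2^{-i}\varphi_{i,R}\,v_{i,R}.
\]
The components of $\psi_R$ are bounded multiples of bumps, and $\theta_R=\nabla\psi_R-\eta_RK_R$ has zero mean. Let $\mathcal B_\delta$ be the set of cubes with $\tr(K_R\Pi_V)\ge\delta$ for every $N$-dimensional subspace $V$, where $\Pi_V$ is the projection onto $V$.

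\emph{Packing.} Let $\mathcal F\subset\mathcal B_\delta$ be a finite family of subcubes of $Q$. Put $Z=\sum_{R\in\mathcal F}\sigma(R)$ and $U=\sum_{R\in\mathcal F}\psi_R$. By Lemmas \ref{l:sob}(i) and \ref{l:orth},
\[
\|U\|_{H^s}+\Big\|\sum_{R\in\mathcal F}\theta_R\Big\|_2\lesssim Z^{1/2}.
\]
Let $J$ be large. On each $S\in\cD_J$ that meets $B_Q$, with barycenter $\bar x_S$, define
\[
h(x)=\frac{x-\bar x_S}{2\ell_S},\qquad\Xi(x)=\ell_S^{-2}\fint_S(y-\bar x_S)\otimes(y-\bar x_S)\,d\sigma(y),
\]
and set both to zero elsewhere. Lemma \ref{l:nondeg}, applied to planes of dimension $N-1$, shows that $\Xi$ has $N$ eigenvalues at least $c>0$ on each such $S$. Hence $\tr(K_R\Xi)\ge c\delta$ on $E\cap B_Q$ for $R\in\mathcal F$. Taylor's formula on each $S$ now gives, as $J\to\infty$,
\[
2^{J+1}\int U\cdot h\,d\sigma=\int\tr(\nabla U\,\Xi)\,d\sigma+o(1)\ge c'\delta Z-C(Z\sigma(Q))^{1/2}+o(1).
\]
By \eqref{e:local}, applied to each component of $h$, the left side is at most $C(Z\sigma(Q))^{1/2}$. Thus $Z\lesssim\delta^{-2}\sigma(Q)$, and the measures of the cubes in $\mathcal B_\delta$ form a Carleson sequence.

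\emph{Compactness.} Since $\sum_R\sigma(R)=\infty$, there are cubes $R_m\notin\mathcal B_{1/m}$. Take any such sequence, with subspaces $V_m$ for which $\tr(K_{R_m}\Pi_{V_m})<1/m$. Let $\sigma_m$ be the image of $\ell_{R_m}^{-n}\sigma$ under $x\mapsto(x-x_{R_m})/\ell_{R_m}$. Along a subsequence, $V_m\to V$ and $\sigma_m\to\sigma_\infty$ vaguely. By regularity, the supports converge locally in the Hausdorff sense, $0\in\operatorname{supp}\sigma_\infty$, and $\sigma_\infty(B(x,r))\gtrsim r^n$ on the support for $r\le1$.

For $e\in V$ and every $i$ we have $\int\partial_e\varphi_i\,d\sigma_\infty=0$. Hence $\partial_e\sigma_\infty=0$ in $B(0,10)$, and in that ball the support is a nonempty union of translates of $V$. An $N$-dimensional disc contains the centers of $\gtrsim r^{-N}$ disjoint balls of radius $r$, so $N\le n$. Thus $n=N$.

The same argument shows that, for each $\varepsilon>0$, all cubes outside $\mathcal B_\delta$ are $\varepsilon$-good once $\delta$ is small. The theorem of David and Semmes finishes the proof.
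\end{proof}

Propositions \ref{p:regular} and \ref{p:UR} together give the first main result.

\begin{thm}\label{t:rigid}
Let $\sigma$ be a compactly supported probability measure without atoms, and let $t\in\R$. If $(\sigma,t)$ is admissible, then $n=d-k+2+2t$ belongs to $\{1,\dots,d\}$, the measure $\sigma$ is $n$-regular and uniformly rectifiable, and its support is connected.
\end{thm}

\begin{example}
No measure without atoms whose support is the Koch curve or the Sierpi\'nski carpet is admissible, at any order. The unweighted misfit $t=0$ requires $n=d-k+2$, so for X-ray data it is never equivalent to $W_2$. At the order $k/2-1$ of Theorem \ref{t:TM}, the measure $\sigma$ must be comparable to Lebesgue measure on its support.
\end{example}

\section{Comparison between intrinsic and ambient Sobolev norms}
In this section $n\in\{1,\dots,d\}$ and $\sigma$ is $n$-regular. In view of Proposition \ref{p:lin}, our task is to compare $[u]$ with the $H^s$ norms of the extensions of $u$.

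\begin{defn}
Let $L_Q$ be an $n$-plane that attains
\[
\beta_Q=\min_L\ell_Q^{-1}\fint_{B_Q}\dist(\cdot,L).
\]
Let $\Pi_Q$ be the projection onto its direction, and $N_Q=I-\Pi_Q$. Put $m(Q)=\sum_{R\subseteq Q}\beta_R^2\sigma(R)$. The \emph{flatness condition} is
\begin{equation}\tag{J}\label{J}
\sum_{R\subseteq Q}\frac{m(R)^2}{\sigma(R)}\le C\,m(Q)<\infty\qquad\text{for all cubes }Q.
\end{equation}
\end{defn}

The term $R=Q$ shows that \eqref{J} implies $m(Q)\lesssim\sigma(Q)$, and the latter is equivalent to uniform rectifiability \cite{DS1}. Moreover, \eqref{J} is equivalent to the Hardy inequality
\begin{equation}\label{e:hardy}
\sum_Q\beta_Q^2\Big(\sum_{R\supseteq Q}a_R\Big)^2\sigma(Q)\lesssim\|a\|^2,\qquad a_R\ge0 .
\end{equation}
This is the tree condition of Arcozzi, Rochberg and Sawyer \cite{ARS}. Indeed, with $w_Q=\beta_Q^2\sigma(Q)$, the adjoint of \eqref{e:hardy} reads $\sum_R\sigma(R)^{-1}(\sum_{Q\subseteq R}f_Qw_Q)^2\lesssim\sum_Qf_Q^2w_Q$. Testing it on indicators of subtrees gives \eqref{J}. The converse is the dyadic Carleson embedding theorem for the measure $w$ on the tree of cubes.

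For Lipschitz $u$, following \cite{AMV}, let
\[
\gamma_Q=\min_A\Big\{\ell_Q^{-1}\fint_{B_Q}|u-A|+\beta_Q|\nabla A|\Big\},\qquad\cS(u)=\|\gamma\|+\Big\|u-\int u\,d\sigma\Big\|_1,
\]
where $A$ ranges over affine functions with gradient parallel to $L_Q$. Allowing all affine functions changes $\gamma_Q$ by at most a factor $2$, since $A$ can be composed with the projection onto $L_Q$. Let $A_Q$ be a minimizer and $g_Q=\nabla A_Q$. By \eqref{e:slope} and comparison with constants,
\begin{equation}\label{e:gbound}
\gamma_Q+|g_Q|\lesssim\ell_Q^{-1}\inf_{c\in\R}\fint_{B_Q}|u-c| .
\end{equation}
In particular, the $g_Q$ are bounded, and $u-A_Q=O(\ell_Q)$ on $E\cap B_Q$.

For $Q\in\cD_j$, write $R\sim Q$ if $R\in\cD_j\cup\cD_{j+1}$ and $|x_R-x_Q|\le4\ell_Q$. Put $\Gamma_Q=\sum_{R\sim Q}\gamma_R$, so that $\|\Gamma\|\lesssim\|\gamma\|$.

\begin{lemma}\label{l:nbr}
If $R\sim Q$, then $|g_Q-g_R|+\ell_Q^{-1}\sup_{B_Q}|A_Q-A_R|\lesssim\gamma_Q+\gamma_R$.
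\end{lemma}

\begin{proof}
We use \eqref{e:slope} on the cube $R\subset B_Q\cap B_R$. Applied with $L=L_Q$ to the affine functions vanishing on $L_R$, it gives $|\Pi_QN_R|\lesssim\beta_Q+\beta_R$. The same bound holds for $|N_Q\Pi_R|$.

Suppose that $|g_R|\le|g_Q|$; the other case is symmetric. Then \eqref{e:slope} for $A_Q-A_R$ gives $|\Pi_Q(g_Q-g_R)|\lesssim\gamma_Q+\gamma_R+\beta_Q|g_Q|$. Also $|N_Q(g_Q-g_R)|=|N_Q\Pi_Rg_R|\lesssim(\beta_Q+\beta_R)|g_R|$. Both are $O(\gamma_Q+\gamma_R)$. Finally, $\fint_R|A_Q-A_R|\lesssim\ell_Q(\gamma_Q+\gamma_R)$.
\end{proof}

We next use a Whitney construction, as in \cite{JW}. Choose $\chi_Q\in C_c^\infty(B(x_Q,2\ell_Q))$ with $|\nabla^l\chi_Q|\lesssim\ell_Q^{-l}$ and $\sum_{Q\in\cD_j}\chi_Q=1$ near $E$. For $Q\in\cD_j$ set
\[
u_j=\sum_{R\in\cD_j}\chi_RA_R,\qquad\psi_Q=\chi_Q\sum_{R\in\cD_{j+1}}\chi_R(A_R-A_Q).
\]
By Lemma \ref{l:nbr}, $\psi_Q$ is $O(\Gamma_Q)$ times a bump, and
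\begin{equation}\label{e:whitney}
u_{j+1}-u_j=\sum_{Q\in\cD_j}\psi_Q\ \text{ near }E,\qquad|\nabla u_j-g_Q|\lesssim\Gamma_Q\ \text{ on }E\cap B(x_Q,2\ell_Q).
\end{equation}

\begin{prop}\label{p:ext}
For Lipschitz $u$ and $h\in L_0^\infty$, we have $|\int uh\,d\sigma|\lesssim\cS(u)\|h\sigma\|_{H^{-s}}$.
\end{prop}

\begin{proof}
Assume that $u$ has zero mean. By \eqref{e:gbound}, $u_0$ is $O(\|u\|_1)$ times a bump. The functions $u_0+\sum_{j<J}\sum_{Q\in\cD_j}\psi_Q$ therefore have $H^s$ norm $O(\cS(u))$, by Lemma \ref{l:sob}(i). On $E$ they equal $u_J$, which converges uniformly to $u$.
\end{proof}

In the next proposition, the bound $\cS(u)\lesssim[u]$ is due to Azzam, Mourgoglou and Villa. Their converse \cite[Theorem B]{AMV} controls the tangential gradient. We need to control the Haj\l asz seminorm, without assuming a Poincar\'e inequality.

\begin{prop}\label{p:dor}
If $\sigma$ is uniformly rectifiable, then $\cS(u)\simeq[u]$ for Lipschitz $u$.
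\end{prop}

\begin{proof}
If $n=d$, regard $E$ as a subset of a hyperplane in $\R^{d+1}$; this changes neither side. So we may assume $n<d$. Theorem A of \cite{AMV}, with $p=2$ and $q=1$, states that $\|\gamma\|\lesssim[u]$. Since $\|u-\int u\,d\sigma\|_1\le[u]$, one inequality follows.

For the converse we use \cite[Theorem 1.2]{To}. It provides $n$-planes $L'_Q$ meeting $2B_Q$ and numbers $c_Q,\alpha_Q\ge0$, with $\alpha_Q^2\sigma(Q)$ Carleson, such that
\[
\Big|\int f\,d\sigma-c_Q\int_{L'_Q}f\,d\mathcal H^n\Big|\le\alpha_Q\ell_Q^{n+1}
\]
for all $1$-Lipschitz $f$ vanishing outside $2B_Q$. Taking for $f$ a cutoff times $\dist(\cdot,L'_Q)$ gives $\ell_Q\beta_Q\le\fint_{B_Q}\dist(\cdot,L'_Q)\lesssim\ell_Q\alpha_Q$. By \eqref{e:slope}, the angle between $L_Q$ and $L'_Q$ is then $O(\alpha_Q)$. Derivatives along $L'_Q$ integrate to zero over $L'_Q$. Hence, for every bump $\psi$ for $Q$ and every unit vector $e$ parallel to $L_Q$,
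\begin{equation}\label{e:cancel}
\Big|\int\partial_e\psi\,d\sigma\Big|\lesssim\alpha_Q\sigma(Q).
\end{equation}

Define functions on $E$ by
\[
g^*(x)=\sup_{Q\ni x}|g_Q|,\qquad F^2=|g_E|^2+\sum_Q\Gamma_Q^2\mathbf 1_{B_Q},\qquad Y=\sup_J\Big|\sum_{\ell_Q\ge2^{-J}}g_Q\cdot\nabla\psi_Q\Big| .
\]
Then $\|F\|_2\lesssim\cS(u)$. By \eqref{e:whitney}, on $E$ we have
\[
|\nabla u_{j+1}|^2-|\nabla u_j|^2=2\sum_{Q\in\cD_j}g_Q\cdot\nabla\psi_Q+O\Big(\sum_{Q\in\cD_j}\Gamma_Q^2\mathbf 1_{B_Q}\Big).
\]
Summing over $j$ gives $(g^*)^2\lesssim F^2+Y$.

For $i\in\mathbb Z$, let $\mathcal F_i$ be the set of cubes with $2^i<|g_Q|\le2^{i+1}$. The union of their balls $B_Q$ has measure $O(\sigma\{g^*>2^i\})$, as one sees by passing to the maximal cubes. Since $g_Q$ is parallel to $L_Q$, \eqref{e:cancel} allows us to apply Lemma \ref{l:orth} to the terms of $Y$ that come from $\mathcal F_i$. Using the Cauchy--Schwarz inequality twice, we obtain
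\[
\|Y\|_1\lesssim\sum_i\sigma\{g^*>2^i\}^{1/2}\,2^i\Big(\sum_{Q\in\mathcal F_i}\Gamma_Q^2\sigma(Q)\Big)^{1/2}\lesssim\|g^*\|_2\,\cS(u).
\]
As $g^*$ is bounded, it follows that $\|g^*\|_2\lesssim\cS(u)$.

Finally, let $x,y\in E$ with $2^{-j-1}<|x-y|\le2^{-j}$. The cubes $Q\ni x$ and $R\ni y$ of $\cD_j$ satisfy $R\sim Q$. Summing Lemma \ref{l:nbr} along the smaller cubes that contain $x$ gives $|u(x)-A_Q(x)|\lesssim2^{-j}F(x)$, and likewise at $y$. One more use of that lemma gives
\[
|u(x)-u(y)|\lesssim|x-y|\,(F(x)+F(y)+g^*(x)).
\]
Thus $[u]\lesssim\cS(u)$.
\end{proof}

The normal derivative of an $H^s$ function can grow from scale to scale, and it affects the restriction to $E$ wherever $E$ bends. This is the mechanism of David's example in \cite{JK}. Condition \eqref{J} measures it exactly.

\begin{prop}\label{p:trace}
Let $\sigma$ be uniformly rectifiable. Then $[U]\lesssim\|U\|_{H^s}$ for all $U\in C_c^\infty(\R^d)$ if and only if \eqref{J} holds.
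\end{prop}

\begin{proof}
Assume \eqref{J}. In the notation of Lemma \ref{l:sob}(ii), we have $\gamma_Q\le a_Q+2\beta_Q\sum_{R\supseteq Q}a_R$ and $\|U-\int U\,d\sigma\|_1\lesssim a_E$. So \eqref{e:hardy} and Proposition \ref{p:dor} give $[U]\lesssim\cS(U)\lesssim\|U\|_{H^s}$.

Conversely, assume this estimate. We prove \eqref{e:hardy} for finitely supported $a\ge0$, and may suppose $n<d$. Let $y_R$ be the point of $L_R$ nearest to $x_R$. Let $\zeta_R\ge0$ be a standard smooth cutoff, supported in $B_R$ and equal to $1$ on $R$. Define the vector field
\[
U(x)=\sum_Ra_R\,\zeta_R(x)\,N_R(x-y_R),
\]
and let $U^j$ be the sum over generations at most $j$. Define $A_Q$ and $g_Q$ for $U$ componentwise, and let $\gamma_Q$ be the sum of the coefficients of the components. By Proposition \ref{p:dor}, the hypothesis and Lemma \ref{l:sob}(i), $\|\gamma\|\lesssim\|a\|$.

The Jacobian matrix of $U^j$ is $K_j+\Theta_j$, where
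\[
K_j=\sum_{\ell_R\ge2^{-j}}a_R\zeta_RN_R,\qquad\Theta_j=\sum_{\ell_R\ge2^{-j}}a_R\,N_R(x-y_R)\otimes\nabla\zeta_R .
\]
The matrix $N_R(x-y_R)\otimes\nabla\zeta_R$ has average size $O(\beta_R)$ on $B_R$, and $\beta_R^2\sigma(R)$ is Carleson. By Lemma \ref{l:orth}, $\Theta^*=\sup_j|\Theta_j|$ satisfies $\|\Theta^*\|_2\lesssim\|a\|$. For $Q\in\cD_j$ put
\[
\omega_Q=\ell_Q\sup_{B_Q}|\nabla^2U^j|+\ell_Q^{-1}\fint_{B_Q}|U-U^j| .
\]
Generation $i$ contributes $O(2^{-|i-j|}(\sum_{R\in\cD_i}a_R^2\sigma(R))^{1/2})$ to $(\sum_{Q\in\cD_j}\omega_Q^2\sigma(Q))^{1/2}$. Hence $\|\omega\|\lesssim\|a\|$.

Fix $x\in Q\in\cD_j$, and let $b=\sum_{\ell_R\ge2^{-j}}a_R\zeta_R(x)\ge\sum_{R\supseteq Q}a_R$. Since $0\le K_j(x)\le bI$ and $\tr K_j(x)=(d-n)b$, the matrix $K_j(x)$ has $d-n$ eigenvalues at least $b/(n+1)$. Let $T$ be the first-order Taylor polynomial of $U^j$ at $x$. Then $\fint_{B_Q}|T-A_Q|\lesssim\ell_Q(\omega_Q+\gamma_Q)$. We distinguish two cases, using operator norms.

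If $\Theta^*(x)+|g_Q|<b/(2n+2)$, the linear part of $T-A_Q$ has $d-n$ singular values at least $b/(2n+2)$. The components of $T-A_Q$ along the corresponding left singular vectors vanish on an $n$-plane $L$, and $|T-A_Q|\gtrsim b\dist(\cdot,L)$. The minimality of $\beta_Q$ gives $b\beta_Q\lesssim\omega_Q+\gamma_Q$.

Otherwise $b\beta_Q\lesssim\beta_Q\Theta^*(x)+\beta_Q|g_Q|\lesssim\beta_Q\Theta^*(x)+\gamma_Q$. Since $x\in Q$ was arbitrary, we conclude that
\[
\beta_Q\sum_{R\supseteq Q}a_R\lesssim\omega_Q+\gamma_Q+\beta_Q\inf_Q\Theta^* .
\]
Square, multiply by $\sigma(Q)$, sum, and apply Carleson's lemma to the last term.
\end{proof}

\section{Bi-Lipschitz $W_2$ stability on regular sets}
We now return to the $k$-plane transform. In low dimensions a logarithmic cutoff shows that stability by itself implies the connectivity condition.

\begin{prop}\label{p:PI}
Let $\sigma$ be $n$-regular, $0<n\le2$. If \eqref{L} holds, then so do \eqref{e:PI} and \eqref{H}.
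\end{prop}

\begin{proof}
All balls in this proof are centered on $E$. Let $B$ have radius $r\le1$. Proposition \ref{p:lin}(ii) and Lemma \ref{l:charge} give, for Lipschitz $v$,
\begin{equation}\label{e:global}
\fint_B\Big|v-\fint_Bv\Big|\lesssim r^{1-n/2}\|\Lip v\|_2 .
\end{equation}
This proves \eqref{e:PI} for balls that contain $E$. We must localize the right side for the others.

Fix $\delta>0$ so that $\sigma(B')>4\delta\sigma(B)$ whenever $B'\subset B$ has at least half the radius of $B$. Given $u$, let $p$ be the least and $q$ the greatest number for which $B\cap\{u\le p\}$ and $B\cap\{u\ge q\}$ have measure at least $\delta\sigma(B)$. Put $I_B=[p,q]$. The set $B\cap\{u\notin I_B\}$ has measure at most $2\delta\sigma(B)$, so $I_B\cap I_{B'}\ne\emptyset$ for $B'$ as above.

Let $\zeta$ equal $1$ on $B$, vanish outside $KB$, and be affine in the logarithm of the radius in between. Since $n\le2$, we have $\|\Lip\zeta\|_2^2\lesssim r^{n-2}/\log K$. Apply \eqref{e:global} to $v=\zeta\,(\min\{\max\{u,p\},q\}-p)$. This gives
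\[
|I_B|\lesssim r^{1-n/2}\|\mathbf 1_{2KB}\Lip u\|_2+(\log K)^{-1/2}|I_B| ,
\]
and for large fixed $K$ the last term is absorbed.

Now let $r\le1/2$ and $y\in E\cap B$. Consecutive intervals in the sequence $I_{2B},I_{B(y,r)},I_{B(y,r/2)},\dots$ intersect, and they shrink to $u(y)$. Hence, for any fixed $c\in I_{2B}$,
\[
|u(y)-c|\lesssim r\,M\big(\mathbf 1_{4KB}(\Lip u)^2\big)(y)^{1/2}.
\]
Averaging over $B$ and using the weak $(1,1)$ bound for $M$ gives \eqref{e:PI}, which implies \eqref{H}.
\end{proof}

\begin{thm}\label{t:criterion}
Let $n\in\{1,\dots,d\}$, let $\sigma$ be $n$-regular, and let $t=(n+k-d)/2-1$.
\begin{enumerate}
\item[(i)] Condition \eqref{J} implies \eqref{U}. Uniform rectifiability and \eqref{H} imply \eqref{L}.
\item[(ii)] Any two of the properties \eqref{H}, \eqref{J} and admissibility of $(\sigma,t)$ imply the third.
\item[(iii)] If $n\in\{1,2,d\}$, then $(\sigma,t)$ is admissible if and only if \eqref{H} and \eqref{J} hold.
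\end{enumerate}
\end{thm}

\begin{proof}
(i) Condition \eqref{J} implies uniform rectifiability. Propositions \ref{p:lin}(i) and \ref{p:trace} then give $|\int U\,d(\mu-\nu)|\lesssim\|U\|_{H^s}W_2(\mu,\nu)$, which is \eqref{U} by \eqref{e:slice}. For the second claim, Propositions \ref{p:ext} and \ref{p:dor} and \eqref{H} give $\|h\|_*\lesssim\|h\sigma\|_{H^{-s}}$, which is \eqref{L}.

(ii) By (i), \eqref{H} and \eqref{J} imply admissibility. Suppose now that $(\sigma,t)$ is admissible. Then $\sigma$ is uniformly rectifiable, and $\|h\|_*\simeq\|h\sigma\|_{H^{-s}}$ by Proposition \ref{p:lin}. Put $\|h\|_\#=\sup\{\int uh\,d\sigma:[u]\le1\}$. By Mazur's lemma, the seminorm $[\,\cdot\,]$ on Lipschitz functions is lower semicontinuous for the $L^1(\sigma)$ norm. The Hahn--Banach theorem therefore gives
\[
[u]=\sup\Big\{\int uh\,d\sigma:h\in L_0^\infty,\ \|h\|_\#\le1\Big\}.
\]
It follows that \eqref{H} is equivalent to $\|h\|_*\lesssim\|h\|_\#$. Likewise, $[U]\lesssim\|U\|_{H^s}$ is equivalent to $\|h\sigma\|_{H^{-s}}\lesssim\|h\|_\#$. The two dual estimates are the same, so \eqref{H} is equivalent to \eqref{J} by Proposition \ref{p:trace}.

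(iii) If $n=d$, all $\beta_Q$ vanish and \eqref{J} holds. If $n\le2$, admissibility implies \eqref{H} by Proposition \ref{p:PI}. In both cases (ii) applies.
\end{proof}

Combining this with Theorem \ref{t:rigid}, we obtain the classification in the dimensions used in imaging.

\begin{corollary}\label{c:low}
Let $d\in\{2,3\}$, and let $\sigma$ be a compactly supported probability measure without atoms. Then
\[
\|P\mu-P\nu\|_{H^t(\mathcal G_{k,d})}\simeq W_2(\mu,\nu)\qquad\text{on }\cA
\]
if and only if $n=d-k+2+2t$ belongs to $\{1,\dots,d\}$, the measure $\sigma$ is $n$-regular, and \eqref{H} and \eqref{J} hold.
\end{corollary}

\section{Bi-Lipschitz $W_2$ stability on submanifolds}
We finish by checking the conditions on submanifolds. This shows that each of the $d$ orders occurs, and that uniform rectifiability and \eqref{H} do not suffice. The negative example refines the construction in \cite{JK}.

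\begin{corollary}\label{c:manifold}
Let $E$ be a compact connected $n$-dimensional Lipschitz submanifold, possibly with boundary. Let $\sigma$ be its normalized Hausdorff measure, and let $t=(n+k-d)/2-1$.
\begin{enumerate}
\item[(i)] The estimate \eqref{L} holds, and \eqref{U} is equivalent to \eqref{J}.
\item[(ii)] The pair $(\sigma,t)$ is admissible if $n=d$, or if $E$ is a $C^1$ submanifold without boundary whose tangent planes have modulus of continuity $O((\log\frac1r)^{-1/2})$.
\item[(iii)] Let $n<d$, and let $\omega$ be a concave modulus of continuity with $\limsup_{r\to0}\omega(r)(\log\frac1r)^{1/2}=\infty$. There is a connected $C^1$ submanifold without boundary, with tangent modulus $O(\omega)$, whose Hausdorff measure is not admissible at any order.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Bi-Lipschitz charts and connectedness give regularity, uniform rectifiability and \eqref{e:PI}. Apply Theorem \ref{t:criterion}.

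(ii) The case $n=d$ is immediate. In the other case, for $Q\in\cD_j$ with $j$ large, $E\cap B_Q$ lies in a graph with Lipschitz constant $O(j^{-1/2})$. Dorronsoro's Carleson estimate \cite{Do} gives $m(Q)\lesssim\sigma(Q)/(j+1)$. So $\beta_Q^2\sigma(Q)$, restricted to the generations with $2^i\le j+1<2^{i+1}$, is Carleson with constant $O(2^{-i})$. Write $a_j(x)=a_R$ for $x\in R\in\cD_j$. By Carleson's lemma and the classical Hardy inequality, the left side of \eqref{e:hardy} is at most
\[
C\int\sum_{i\ge0}2^{-i}\Big(\sum_{j<2^{i+1}}a_j\Big)^2d\sigma\lesssim\int\sum_ja_j^2\,d\sigma=\|a\|^2 .
\]

(iii) Choose $j_i\to\infty$ so that $\delta_i=2^{-i}\omega(2^{-j_i})$ satisfies $\delta_i^2j_i\to\infty$, and put
\[
\phi(x)=\sum_i\delta_i2^{-j_i}\sin(2^{j_i}x_1),\qquad x\in\R^n .
\]
By concavity, $\nabla\phi$ has modulus $O(\omega)$. Take a smooth closed hypersurface of $\R^{n+1}\subset\R^d$ with a flat piece. Replace that piece by the graph of $\phi$ times a small cutoff that is a positive constant on some ball.

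If the $j_i$ grow fast enough, then on every ball of radius $10\cdot2^{-j_i}$ the sum of the other terms of $\phi$ differs from an affine function by $o(\delta_i2^{-j_i})$. Hence $\beta_Q\gtrsim\delta_i$ on a family of cubes of $\cD_{j_i}$ whose total measure is bounded below. Testing \eqref{e:hardy} with $a_R=1$ for all generations up to $j_i$ would give $\delta_i^2j_i^2\lesssim j_i$, which is false. So \eqref{J} fails, and Theorem \ref{t:rigid} excludes every other order.
\end{proof}

\section{Conclusion}
A Sobolev norm of $k$-plane data can be equivalent to $W_2$ on a class of bounded densities only at the orders
\[
t=\frac k2-1,\quad\frac k2-\frac32,\quad\dots,\quad\frac k2-\frac{d+1}2,
\]
and only for uniformly rectifiable reference measures of the corresponding dimension. Each of these orders occurs. In the plane and in space, conditions \eqref{H} and \eqref{J} describe all admissible measures without atoms.

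One case of the classification is not settled here. For $3\le n\le d-1$, we do not know whether a measure can be admissible while violating both \eqref{H} and \eqref{J}. The logarithmic cutoff of Proposition \ref{p:PI} is not available in those dimensions. It would also be of interest to describe the measures that satisfy \eqref{L} alone.

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{l:sob}]
(i) Let $F_j=\sum_{Q\in\cD_j}a_Q\psi_Q$ and $e_j^2=\sum_{Q\in\cD_j}a_Q^2\sigma(Q)$. The balls of one generation have bounded overlap, and $d+2=n+2s$. Hence $\|F_j\|_{H^l}\lesssim2^{j(l-s)}e_j$ for $l=0$ and $l=d+2$. Since $1\le s\le d+1$, the $i$-th Littlewood--Paley piece of $F_j$ has $H^s$ norm $O(2^{-|i-j|}e_j)$. Young's inequality concludes the proof.

(ii) Let $U=\sum_{i\ge0}U_i$ be the Littlewood--Paley decomposition, $U^j=\sum_{i\le j}U_i$, and $e_i=2^{is}\|U_i\|_{L^2(\R^d)}$. If $f$ has spectrum in $\{|\xi|\le2^{i+1}\}$, it is reproduced by a Schwartz kernel at scale $2^{-i}$. Therefore
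\[
f^*(x)^2:=\sup_{|y-x|\le20\cdot2^{-i}}|f(y)|^2\lesssim\int\frac{2^{id}|f(z)|^2}{(1+2^i|x-z|)^{d+1}}\,dz .
\]
Integrating against $\sigma$ gives $\|f^*\|_2\lesssim2^{i(d-n)/2}\|f\|_{L^2(\R^d)}$. Thus $\|(\nabla^lU_i)^*\|_2\lesssim2^{i(l-1)}e_i$.

For $Q\in\cD_j$, let $T_Q$ be the first-order Taylor polynomial of $U^j$ at $x_Q$, and let
\[
a_Q=C\Big(\ell_Q\sup_{B_Q}|\nabla^2U^j|+\sup_{B_Q}|\nabla U_j|+\ell_Q^{-1}\fint_{B_Q}|U-U^j|\Big).
\]
Then $(\sum_{Q\in\cD_j}a_Q^2\sigma(Q))^{1/2}\lesssim\sum_i2^{-|i-j|}e_i$, so $\|a\|\lesssim\|U\|_{H^s}$. Taylor's formula gives the bound on $U-T_Q$. Finally, $|\nabla T_E|\le a_E$, and $|\nabla T_Q-\nabla T_{Q'}|\le a_Q$ when $Q'$ is the parent of $Q$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:orth}]
We may assume that $a$ is finitely supported and that $\varepsilon_Q\lesssim1$. For $f\ge0$, Carleson's lemma gives
\[
\int f\sum_Q|a_Q|\varepsilon_Q\eta_Q\,d\sigma\lesssim\sum_Q|a_Q|\varepsilon_Q\sigma(Q)\inf_QMf\lesssim\|a\|\,\|f\|_2 .
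\]
After subtracting multiples $O(\varepsilon_Q)\eta_Q$, we may therefore assume that each $\theta_Q$ has zero mean.

Put $F_i=\sum_{R\in\cD_i}a_R\theta_R$ and $C_i=\sum_{R\in\cD_i}|a_R|\mathbf 1_{3B_R}$, so that $\sum_i\|C_i\|_2^2\lesssim\|a\|^2$. If $i\le j$ and $x\in Q\in\cD_j$, the oscillation of $F_i$ on $B_Q$ is $O(2^{i-j}C_i(x))$. Hence $|\int F_iF_j\,d\sigma|\lesssim2^{i-j}\|C_i\|_2\|C_j\|_2$, and $F=\sum_iF_i$ satisfies $\|F\|_2\lesssim\|a\|$.

For $x\in Q\in\cD_J$, write $\langle f\rangle=\ell_Q^{-n}\int f\eta_Q\,d\sigma$. For $i\le J$ we have $|F_i(x)-\langle F_i\rangle|\lesssim2^{i-J}C_i(x)$. For $i>J$, the zero means and the Lipschitz bound on $\eta_Q$ give $|\langle F_i\rangle|\lesssim2^{J-i}MC_i(x)$. Thus, almost everywhere,
\[
\sup_J\Big|\sum_{i\le J}F_i\Big|\lesssim MF+\Big(\sum_i(MC_i)^2\Big)^{1/2},
\]
and the maximal theorem completes the proof.
\end{proof}

\begin{thebibliography}{99}
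\bibitem{AGS} L. Ambrosio, N. Gigli, and G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.
\bibitem{ARS} N. Arcozzi, R. Rochberg, and E. Sawyer, \emph{Carleson measures for analytic Besov spaces}, Rev. Mat. Iberoamericana 18 (2002).
\bibitem{AMV} J. Azzam, M. Mourgoglou, and M. Villa, \emph{Quantitative differentiability on uniformly rectifiable sets and applications to Sobolev trace theorems}, arXiv:2306.13017.
\bibitem{Ch} M. Christ, \emph{A $T(b)$ theorem with remarks on analytic capacity and the Cauchy integral}, Colloq. Math. 60/61 (1990).
\bibitem{DS1} G. David and S. Semmes, \emph{Singular integrals and rectifiable sets in $\R^n$}, Ast\'erisque 193 (1991).
\bibitem{DS2} G. David and S. Semmes, \emph{Analysis of and on Uniformly Rectifiable Sets}, Amer. Math. Soc., 1993.
\bibitem{Di} V. Divol, \emph{Measure estimation on manifolds: an optimal transport approach}, arXiv:2102.07595.
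\bibitem{Do} J. R. Dorronsoro, \emph{A characterization of potential spaces}, Proc. Amer. Math. Soc. 95 (1985).
\bibitem{HK} P. Haj\l asz and P. Koskela, \emph{Sobolev met Poincar\'e}, Mem. Amer. Math. Soc. 145 (2000).
\bibitem{HKT} P. Haj\l asz, P. Koskela, and H. Tuominen, \emph{Sobolev embeddings, extensions and measure density condition}, J. Funct. Anal. 254 (2008).
\bibitem{JK} D. Jerison and C. E. Kenig, \emph{The inhomogeneous Dirichlet problem in Lipschitz domains}, J. Funct. Anal. 130 (1995).
\bibitem{JW} A. Jonsson and H. Wallin, \emph{Function Spaces on Subsets of $\R^n$}, Math. Rep. 2 (1984).
\bibitem{KZ} S. Keith and X. Zhong, \emph{The Poincar\'e inequality is an open ended condition}, Ann. of Math. 167 (2008).
\bibitem{LM} C. Letrouit and Q. M\'erigot, \emph{Embedding large subsets of Wasserstein spaces into Banach spaces}, arXiv:2610.12029.
\bibitem{PS} S. Park and D. Slep\v cev, \emph{Geometry and analytic properties of the sliced Wasserstein space}, arXiv:2311.05134.
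\bibitem{Pe} R. Peyre, \emph{Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance}, ESAIM Control Optim. Calc. Var. 24 (2018).
\bibitem{Te} F. Terzioglu, \emph{Mapping estimates for the $k$-plane transform in Sobolev, Besov, and Triebel--Lizorkin spaces}, arXiv:2604.15458.
\bibitem{TM} F. Terzioglu and R. Murray, \emph{Stability of the $k$-plane transform on measures and H\"older-type comparisons of Wasserstein metrics}, arXiv:2605.00375.
\bibitem{To} X. Tolsa, \emph{Uniform rectifiability, Calder\'on--Zygmund operators with odd kernel, and quasiorthogonality}, Proc. Lond. Math. Soc. 98 (2009).
\bibitem{Zi} A. Zighem, \emph{Sharp comparisons of Wasserstein distances with their sliced variants}, arXiv:2612.02888.
\end{thebibliography}

\end{document}
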